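\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumA}{A}
\newtheorem{assumB}{B}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbf A}
\newcommand{\Y}{\mathbf Y}
\newcommand{\bA}{\bar A}
\newcommand{\I}{\mathrm I}
\newcommand{\one}{\mathbf 1}

\title{Bounded Noise Cannot Stabilize Linear Stochastic\\ Approximation with Small Fixed Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-asymptotic theory of linear stochastic approximation (LSA) with fixed stepsize $\alpha$ rests on upper bounds for products of the random matrices $\I-\alpha\A_n$. We prove matching lower bounds, assuming only that the $\A_n$ are i.i.d.\ and bounded. For every stepsize below a threshold that depends only on the mean $\bA$ and on the bound, each Lyapunov exponent of the product equals the corresponding rate of the mean dynamics up to $o(\alpha)$, and up to $O(\alpha^2)$ if $\bA$ is diagonalizable. Hence LSA diverges almost surely, from almost every initial point, when $\bA$ has an eigenvalue with negative real part. Likewise, nonlinear stochastic approximation avoids hyperbolic unstable equilibria without any excitation condition on the noise. These results come from a new cone criterion for general i.i.d.\ matrix products, in which the cones need not be invariant and the law need not be irreducible or smooth. The criterion also gives a short proof of the Avila--Eskin--Viana continuity theorem. Finally, we show that the uniform lower bounds fail for sub-Gaussian noise and for Markovian noise with a spectral gap.
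\end{abstract}

\section{Introduction}

We study linear stochastic approximation (LSA) with a fixed stepsize $\alpha>0$,
\begin{equation}\label{eq:lsa}
\theta_{n+1}=\theta_n-\alpha\{\A_{n+1}\theta_n-\mathbf b_{n+1}\},
\end{equation}
where the $\A_n$ are i.i.d.\ $d\times d$ matrices with mean $\bA$. This recursion covers least-squares regression and temporal difference (TD) learning. Its behavior is governed by the product
\[
\Gamma_n=(\I-\alpha\A_n)\cdots(\I-\alpha\A_1).
\]
Building on \cite{huang}, Durmus et al.\ \cite{durmus} showed that $\Gamma_n$ decays exponentially if the $\A_n$ are bounded, $-\bA$ is Hurwitz and $\alpha$ is small. Their stepsize threshold involves only $\bA$ and the bound on the noise. Upper bounds of this kind underlie much of the finite-time theory \cite{srikant,mou,samsonov}.

To our knowledge, no converse is available in this generality. Can the algorithm forget its initial condition much faster than its mean does? Can it converge when the mean is unstable? Moments do not answer these questions, because they may be carried by rare trajectories. Multiplicative noise can in fact stabilize an unstable system \cite{acw}, and it can make stochastic gradient descent converge to a saddle point \cite{ziyin}. What matters is the Lyapunov exponents $\lambda_1(\alpha)\ge\dots\ge\lambda_d(\alpha)$, the almost sure limits of $n^{-1}\log s_j(\Gamma_n)$, where $s_j$ is the $j$-th singular value.

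Existing lower bounds on $\lambda_1$ need additional structure. They assume an invariant cone \cite{wojt}, irreducible or non-degenerate noise \cite{furst,sadel}, or noise with a density \cite{ly}. For positive definite factors one can use analyticity in the stepsize \cite{pca}. The difficulty is that an arbitrarily rare factor can change $\lambda_1$ by a fixed amount \cite{kifer}. Bocker and Viana \cite{bv} for $d=2$, and Avila, Eskin and Viana \cite{aev} for all $d$, proved that the exponents are continuous when both the law and its support converge; see \cite{barreto,barrientos} for H\"older estimates at a fixed law. These theorems do not reach the regime of LSA. As $\alpha\downarrow0$, one factor tends to the identity, where continuity gives only $\lambda_1(\alpha)\to0$. A block of $1/\alpha$ factors tends in law to $e^{-\bA}$, but its support does not shrink.

Our main result for LSA (Theorem~\ref{th:spectrum}) needs no such structure. Let $a_1\le\dots\le a_d$ be the real parts of the eigenvalues of $\bA$, and let $\nu$ be the size of its largest Jordan block. If $\|\A_1\|\le C_A$ almost surely, then
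\begin{equation}\label{eq:main}
\max_{1\le j\le d}|\lambda_j(\alpha)+\alpha a_j|\le C\,\alpha^{1+1/(2\nu-1)}\qquad\text{for every }\alpha\in(0,\alpha_0],
\end{equation}
where $C$ and $\alpha_0$ depend only on $\bA$ and $C_A$. The law may be discrete or reducible, and its atoms may be arbitrarily light. Thus, apart from the boundary case $a_1=0$, the Hurwitz condition is necessary as well as sufficient for stability at small stepsizes. Theorem~\ref{th:finite} is an explicit finite-time version, with the same three terms as the upper bound in \cite[Corollary~2]{durmus}. Theorem~\ref{th:nonlinear} extends the instability to nonlinear algorithms.

The proofs rest on a general result (Theorem~\ref{th:cone}). Suppose that vectors grow faster on average in one cone than in a second, overlapping cone. A trajectory will sometimes fall from the fast cone into the slow one, and it may then be trapped there for an arbitrarily long time. We prove that the \emph{mean} duration of a trap is nevertheless bounded, uniformly in the law. The proof is an induction on the dimension of trapped subspaces, an idea also present in \cite{aev}. In place of the couplings and Margulis functions of that work, we use a second moment count.

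Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:products} proves the cone criterion. Section~\ref{sec:lsa} applies it to stochastic approximation. Section~\ref{sec:opt} discusses which features of the bounds are necessary.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms. For a positive definite $Q$, we set $\langle x,y\rangle_Q=x^\top Qy$, and we denote by $\|\cdot\|_Q$ the associated vector and operator norms and by $\kappa_Q$ the condition number. A subspace is \emph{invariant} for a random matrix if it is almost surely mapped into itself. We write $s\wedge t=\min(s,t)$.

\section{Linear Stochastic Approximation: Setting and Assumptions}\label{sec:setting}

We make no assumption on the vectors $\mathbf b_n$, and we do not assume that $-\bA$ is Hurwitz.

\begin{assumA}\label{A1}
The matrices $\A_n$ are i.i.d., with $\E[\A_1]=\bA$ and $\|\A_1\|\le C_A$ almost surely.
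\end{assumA}

Upper bounds use a norm in which the mean dynamics contracts. For lower bounds we use a norm that separates its dominant modes from the others.

\begin{assumA}\label{A2}
There are a positive definite $Q$ and a $Q$-orthogonal decomposition $\R^d=E_+\oplus E_-$ into $\bA$-invariant subspaces, with $E_+\ne\{0\}$, such that
\[
\langle x,\bA x\rangle_Q\le a\|x\|_Q^2\ \text{ on }E_+,\qquad
\langle x,\bA x\rangle_Q\ge(a+\gamma)\|x\|_Q^2\ \text{ on }E_-.
\]
Here $a\in\R$ and $0<\gamma\le b$, where $b=\sqrt{\kappa_Q}\,C_A$.
\end{assumA}

This condition only fixes constants. By the next result, proved in Appendix~\ref{app:setting}, it always holds with $a$ arbitrarily close to $a_1$: take for $E_+$ the eigenspace of $D$ associated with $a_1$.

\begin{proposition}\label{prop:norm}
For every $\varepsilon\in(0,1]$ there are a positive definite $Q$ and a $Q$-self-adjoint matrix $D$, which commutes with $\bA$ and has eigenvalues $a_1,\dots,a_d$, such that
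\[
|\langle x,(\bA-D)x\rangle_Q|\le\varepsilon\|x\|_Q^2\ \text{ for all }x,\qquad \kappa_Q\le C\varepsilon^{-2(\nu-1)},
\]
where $C$ depends only on $\bA$.
\end{proposition}

The scalar model of \cite[Example~1]{durmus}, with its bias reversed, shows that the stepsize must be restricted.

\begin{example}\label{ex:scalar}
Let $d=1$, $\mathbf b_n=0$, and $\A_n\in\{-1,1\}$ with mean $\bA=-s<0$. Then $\E[\theta_n]=(1+\alpha s)^n\theta_0$, whereas
\[
\lambda_1(\alpha)=s\operatorname{artanh}(\alpha)+\tfrac12\log(1-\alpha^2)\le\frac{s\alpha}{1-\alpha^2}-\frac{\alpha^2}2 .
\]
For $3s\le\alpha\le1/2$ this is negative. The iterates then tend to $0$ almost surely, although their mean diverges.
\end{example}

\section{Lower Bounds for Products of Random Matrices}\label{sec:products}

In this section $(\Y_n)$ is any i.i.d.\ sequence of matrices. Let $\R^d=E_+\oplus E_-$, with $m=\dim E_-<d$, and give each summand a Euclidean norm $|\cdot|$. For $x=x^++x^-\ne0$, set
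\[
|x|=\max(|x^+|,|x^-|),\qquad r(x)=\log\frac{|x^+|}{|x^-|}\in[-\infty,\infty],\qquad
\Delta^\pm(x)=\log\frac{|(\Y_1x)^\pm|}{|x^\pm|}.
\]

\begin{assumB}\label{B1}
There are $\beta\in\R$, $0<g\le L$ and $h\ge1$ such that:
\begin{enumerate}
\item[(i)] almost surely, $e^{-L}|x|\le|\Y_1x|\le e^L|x|$ for all $x$;
\item[(ii)] if $r(x)\ge-h$, then $|\Delta^+(x)|\le L$ almost surely and $\E[\Delta^+(x)]\ge\beta$;
\item[(iii)] if $r(x)\le h$, then $|\Delta^-(x)|\le L$ almost surely and $\E[\Delta^-(x)]\le\beta-g$.
\end{enumerate}
\end{assumB}

These conditions concern one step and one vector at a time. Neither cone is assumed to be invariant. We write $x_n=\Y_n\cdots\Y_1x$, and similarly for other vectors and for subspaces. Set
\[
R=L/g\ge1,\qquad K=gh/(8L^2).
\]

\begin{theorem}\label{th:cone}
Assume B\ref{B1} and $K\ge8m\log(18R)$. Then the top Lyapunov exponent of $(\Y_n)$ is at least $\beta-ge^{-K/2}$. Moreover, if $r(x)\ge h$, $n\ge1$ and $\delta\in(0,1/2)$, then with probability at least $1-2\delta$,
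\begin{equation}\label{eq:cone}
\log\frac{|x_n|}{|x|}\ge\Big(\beta-\frac{ge^{-K/2}}{\delta}\Big)n-L\sqrt{2n\log(1/\delta)}.
\end{equation}
\end{theorem}

Until the last step of the proof we assume $m\ge1$. Then $K\ge1$ and $h=8KRL\ge8L$. For a subspace $W\neq\{0\}$, define
\[
r(W)=\max_{x\in W\setminus\{0\}}r(x),\qquad \tau(W)=\inf\{n\ge0:r(W_n)\ge h\}.
\]
Thus $\tau(W)$ is the first time at which some vector of $W$ is well inside the fast cone. Fix a horizon $N\in\mathbb N$ and let
\[
t_j=t_j^{(N)}=\sup\{\E[\tau(W)\wedge N]:\ \dim W=j,\ r(W)\ge0\}.
\]
Every subspace of dimension $m+1$ contains a nonzero vector of $E_+$, so $t_{m+1}=0$. Our aim is to bound $t_1$ uniformly in $N$. We start with three drift estimates, proved in Appendix~\ref{app:products}.

\begin{lemma}\label{lem:drift}
Let $r_n=r(x_n)$.
\begin{enumerate}
\item[(a)] If $r_n\ge-h$, then $r_{n+1}\ge(r_n\wedge h)-2L$.
\item[(b)] If $-h\le s\le r_0<h$, the exit time $\zeta$ of $(r_n)$ from $[s,h)$ satisfies $\E[\zeta]\le3h/g$ and $\PP(r_\zeta<s)\le e^{-4K(r_0-s)/h}$.
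\item[(c)] For every subspace $W$, $\ \sum_{n\ge0}\PP\big(n<\tau(W),\ r(W_n)\ge-h/2\big)\le6h/g$.
\end{enumerate}
\end{lemma}

Consider a trajectory with $r(x)\ge h$. Put $T_0=0$. Let $S_i$ be the first time after $T_{i-1}$ with $r_n<h/2$, and let $T_i$ be the first time after $S_i$ with $r_n\ge h$. Call a time \emph{trapped} if it lies in some $[S_i,T_i)$, and let $D_n$ be the number of trapped times before $n$.

\begin{lemma}\label{lem:growth}
Let $r(x)\ge h$. Given the past, $\log(|x_{n+1}|/|x_n|)$ has mean at least $\beta-2L\one\{n\text{ is trapped}\}$. For every stopping time $T\le N$,
\[
\E[D_T]\le e^{-K}t_1\E[T],\qquad \E\Big[\log\frac{|x_T|}{|x|}\Big]\ge(\beta-2Le^{-K}t_1)\,\E[T].
\]
\end{lemma}

\begin{proof}
If $n$ is not trapped, then $r_n\ge h/2$, and $r_{n+1}\ge0$ by Lemma~\ref{lem:drift}(a). The increment of $\log|x_n|$ is then that of $\log|x_n^+|$, whose conditional mean is at least $\beta$. Otherwise the increment is at least $-L\ge\beta-2L$.

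Let $G_n$ be the event that $r_n\ge h$ and that, after time $n$, the sequence $r$ falls below $h/2$ before it returns to $[h,\infty]$. On this event $r_{n+1}\ge3h/4$. By Lemma~\ref{lem:drift}(b), the conditional probability of $G_n$ at time $n$ is at most $e^{-K}$. Each $S_i$ is preceded by its own time $n\in[T_{i-1},S_i)$ at which $G_n$ occurs. Hence $\E[\#\{i:S_i<T\}]\le e^{-K}\E[T]$. Since $r_{S_i}\ge0$, the conditional mean of $(T_i-S_i)\wedge N$ at time $S_i$ is at most $t_1$. This bounds $\E[D_T]$, and the last inequality follows by optional stopping.
\end{proof}

The next lemma says that two transversal subspaces cannot both remain trapped for much longer than their sum does. Indeed, a fast vector cannot remain the sum of two slow ones.

\begin{lemma}\label{lem:pair}
Suppose that $2Le^{-K}t_1\le g/2$. Let $\dim V=j\le m$, $r(V)<-h/2$ and $r(w)\ge0$. Then $T=\tau(V)\wedge\tau(\R w)\wedge N$ satisfies
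\[
\E[T]\le18h/g+9R\,t_{j+1}.
\]
\end{lemma}

\begin{proof}
The space $U=V+\R w$ has dimension $j+1$, and $r(U)\ge0$. So $S=\tau(U)\wedge N$ satisfies $S\le T$ and $\E[S]\le t_{j+1}$. Put $\ell=\E[T-S]$.

On $\{S<T\}$, choose $u\in U$, measurably at time $S$, with $|u|=1$ and $r(u_S)\ge h$. Write $u=v+z$ with $v\in V$ and $z\in\R w$. Both terms are nonzero because $S<T$. We have
\[
|z|=|z^+|\le1+e^{-h/2}|v|,\qquad |v|=|v^-|\le1+|z| .
\]
Hence $|v|,|z|\le2/(1-e^{-1/2})\le6$, and B\ref{B1}(i) gives
\begin{equation}\label{eq:start}
|v_S|,\ |z_S|\le6e^{2LS}|u_S|.
\end{equation}
For $S\le n<T$ we have $r(v_n)<h$, so B\ref{B1}(iii) applies to $v_n$. Also $|v_T|\le e^{L+h}|v_{T-1}^-|\le e^{2L+h}|v_T^-|$. Therefore
\[
\log\frac{|v_T|}{|v_S|}\le h+2L+(\beta-g)(T-S)+M,
\]
where $M$ is the sum of the conditionally centered increments of $\log|v_n^-|$ over $[S,T)$. Since $\E[M^2]\le L^2\ell$, we have $\E|M|\le L\sqrt\ell$. The same bound holds for $z$, with a term $M'$. Now use $|u_T|\le|v_T|+|z_T|$, \eqref{eq:start} and $\log12+h+2L\le4h$ to get
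\[
\log\frac{|u_T|}{|u_S|}\le4h+2LS+(\beta-g)(T-S)+|M|+|M'|\qquad\text{on }\{S<T\}.
\]
By Lemma~\ref{lem:growth}, applied conditionally at time $S$, the integral of the left side over $\{S<T\}$ is at least $(\beta-g/2)\ell$. Thus
\[
g\ell/2\le4h+2Lt_{j+1}+2L\sqrt\ell .
\]
Finally, $2L\sqrt\ell\le g\ell/4+4L^2/g\le g\ell/4+h/2$. So $\ell\le18h/g+8Rt_{j+1}$, and we add $\E[S]$ to conclude.
\end{proof}

We now come to the main step. We start a copy of the same subspace at every time and drive all copies by the same matrices. If traps are long on average, many copies are trapped simultaneously, and Lemma~\ref{lem:pair} forces a long trap in the next dimension.

\begin{proposition}\label{prop:trap}
For every $N$, $\ t_1^{(N)}\le t_*:=3(h/L)(18R)^m$ and $2Le^{-K}t_1^{(N)}\le ge^{-K/2}$.
\end{proposition}

\begin{proof}
We argue by induction on $N$, the case $N=0$ being trivial. If $t_1^{(N-1)}\le t_*$, then $t_1=t_1^{(N)}\le t_*+1\le\frac43t_*$. As $h=8KR^2g$, this gives
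\[
2Le^{-K}t_1\le64KR^2(18R)^me^{-K}g\le ge^{-K/2}\le g/2 .
\]
Here we used $(18R)^m\le e^{K/8}$, $(18R)^2\le e^{K/4}$, $64K/18^2\le e^{K/8}$ and $K\ge 8\log 18$. So Lemma~\ref{lem:pair} applies at horizon $N$.

Fix $W$ with $\dim W=j\le m$ and $r(W)\ge0$. Extend $(\Y_n)$ to an i.i.d.\ sequence indexed by $\mathbb Z$, and define
\[
\tau_i=N\wedge\inf\{n\ge0:r(\Y_{i+n}\cdots\Y_{i+1}W)\ge h\},\qquad Z=\sum_{i\ge0}\one\{\tau_{-i}>i\}.
\]
Thus $Z$ counts the copies that are still trapped at time $0$. By stationarity, $\E[Z]=\E[\tau_0]=:t$ and
\begin{equation}\label{eq:pairs}
\tfrac12\E[Z(Z-1)]=\sum_{i\ge1}\sum_{n\ge0}\PP(\tau_{-i}>i+n,\ \tau_0>n)
=\sum_{i\ge1}\E\big[\one\{\tau_{-i}>i\}\,\big((\tau_{-i}-i)\wedge\tau_0\big)\big].
\end{equation}
In the $i$-th term, condition on $(\Y_n)_{n\le0}$. This fixes the event $\{\tau_{-i}>i\}$ and the $j$-dimensional subspace $V=\Y_0\cdots\Y_{-i+1}W$. We split the event into two parts.
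\begin{itemize}
\item If $r(V)\ge-h/2$, the conditional mean is at most $\E[\tau_0]=t$. By Lemma~\ref{lem:drift}(c), the probabilities of these parts sum over $i$ to at most $6h/g$.
\item If $r(V)<-h/2$, apply Lemma~\ref{lem:pair} with any $w\in W$ such that $r(w)\ge0$. The conditional mean is at most $18h/g+9Rt_{j+1}$. The probabilities of these parts sum to at most $t$.
\end{itemize}
Hence $t^2\le\E[Z^2]\le t+2t(24h/g+9Rt_{j+1})$. Taking the supremum over $W$ yields
\[
t_j\le49h/g+18R\,t_{j+1}.
\]
Since $t_{m+1}=0$, we obtain $t_1\le52(h/g)(18R)^{m-1}\le t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
Take $T=N=n$ in Lemma~\ref{lem:growth}. By Proposition~\ref{prop:trap}, $2L\,\E[D_n]\le ge^{-K/2}n$. This also holds if $m=0$, when no time is trapped. So $\E[\log(|x_n|/|x|)]\ge(\beta-ge^{-K/2})n$, which gives the bound on the exponent.

Moreover, $\log(|x_n|/|x|)\ge\beta n-2LD_n+M_n$, where $M_n$ is a martingale obtained by centering increments that lie in $[-L,L]$. Markov's inequality for $D_n$ and the Azuma--Hoeffding inequality for $M_n$ give \eqref{eq:cone}.
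\end{proof}

To indicate the reach of the criterion, we deduce from it the following known theorem in Appendix~\ref{app:products}.

\begin{corollary}[Avila, Eskin and Viana \cite{aev}]\label{cor:aev}
Let $\mu_i$ and $\mu$ be compactly supported laws on $\mathrm{GL}_d(\R)$. If $\mu_i\to\mu$ weakly and $\operatorname{supp}\mu_i\to\operatorname{supp}\mu$ in Hausdorff distance, then the Lyapunov exponents of $\mu_i$ converge to those of $\mu$.
\end{corollary}

\section{Finite-time and Almost Sure Lower Bounds for LSA}\label{sec:lsa}

We apply Theorem~\ref{th:cone} to $\Y_n=\I-\alpha\A_n$. Both $g$ and $L$ are then of order $\alpha$, so $K$ is of order $1/\alpha$. The proofs omitted here are in Appendix~\ref{app:lsa}.

\begin{theorem}\label{th:finite}
Assume A\ref{A1} and A\ref{A2}, and let
\begin{equation}\label{eq:threshold}
0<\alpha\le\frac{\gamma}{2048\,d\,b^2\log(144b/\gamma)} .
\end{equation}
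Then $\lambda_1(\alpha)\ge-a\alpha-9b^2\alpha^2$. Moreover, let $x\in E_+$, $n\ge1$ and $e^{-\gamma/(1024b^2\alpha)}\le\delta<1/2$. With probability at least $1-2\delta$,
\[
\|\Gamma_nx\|_Q\ge\exp\Big[-a\alpha n-9b^2\alpha^2n-4b\alpha\sqrt{2n\log(1/\delta)}\Big]\,\|x\|_Q .
\]
\end{theorem}

The vector $\Gamma_nx$ is the difference between two runs of \eqref{eq:lsa} that use the same data and start $x$ apart. The theorem therefore limits the speed at which LSA forgets its initial condition. For $n\le e^{c/\alpha}$ a trajectory rarely leaves the fast cone, and a drift argument would suffice. The point is that the bound holds for every $n$.

When $\bA$ is normal, no spectral gap is needed. The samples $\A_n$ themselves need not be normal.

\begin{corollary}\label{cor:normal}
Assume A\ref{A1}, that $\bA$ is normal and that $\alpha C_A\le1/2$. Then
\[
-2^{13}d^2\,\alpha^2C_A^2\log\frac1{\alpha C_A}\ \le\ \lambda_1(\alpha)+\alpha a_1\ \le\ \tfrac12\alpha^2C_A^2 .
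\]
\end{corollary}

Passing to exterior powers gives the whole spectrum, for an arbitrary mean.

\begin{theorem}\label{th:spectrum}
There are $C,\alpha_0>0$, depending only on $\bA$ and $C_A$, such that \eqref{eq:main} holds for every law satisfying A\ref{A1}.
\end{theorem}

We can now state the converse of the stability result of \cite{durmus}.

\begin{theorem}\label{th:diverge}
Assume A\ref{A1} and $a_1<0$. There is $\alpha_0>0$, depending only on $\bA$ and $C_A$, with the following property. For every $\alpha\in(0,\alpha_0]$, every sequence $(\mathbf b_n)$ and Lebesgue-almost every $\theta_0$,
\[
\liminf_{n\to\infty}n^{-1}\log\|\theta_n\|\ge\alpha|a_1|/2\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:spectrum}, $\lambda_1(\alpha)\ge\alpha|a_1|/2$ for small $\alpha$. Fix the data, so that $\theta_n=\Gamma_n\theta_0+c_n$ with $c_n$ not depending on $\theta_0$. The points $\theta_0$ with $\|\theta_n\|\le n^{-2}\|\Gamma_n\|$ lie in a slab of width $2n^{-2}$, orthogonal to a top right singular vector of $\Gamma_n$. By the Borel--Cantelli lemma in each ball, almost every $\theta_0$ lies in finitely many of these slabs. Fubini's theorem completes the proof.
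\end{proof}

The theorem applies, for instance, to off-policy TD(0) with i.i.d.\ transitions, bounded features and bounded importance ratios. Whenever its expected update is exponentially unstable, as in Baird's example \cite{baird}, the sampled algorithm diverges almost surely at all small stepsizes, from almost every initial point.

We turn to the nonlinear recursion
\begin{equation}\label{eq:nonlinear}
\theta_{n+1}=\theta_n-\alpha F(\theta_n,Z_{n+1}),\qquad (Z_n)\text{ i.i.d.}
\end{equation}
The classical results on avoiding unstable equilibria use decreasing stepsizes and noise that excites an unstable direction \cite{pemantle,bd}. With a fixed stepsize, convergence is possible only where the noise vanishes. Chemnitz and Engel \cite{ce} treat this situation, at minima of overparameterized models, under irreducibility and an assumption on the sign of the Lyapunov exponent. The next theorem assumes neither. It is a stochastic counterpart, at hyperbolic points, of the result of \cite{lee} for gradient descent.

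\begin{theorem}\label{th:nonlinear}
Let $F(\cdot,z)$ be $C^2$, with $\|\nabla_\theta F\|\le C_A$ and $\nabla^2_\theta F$ uniformly bounded. Suppose that $\bA=\E[\nabla_\theta F(\theta^\star,Z_1)]$ has no eigenvalue on the imaginary axis and that $a_1<0$. There is $\alpha_0>0$, depending only on $\bA$ and $C_A$, such that for every $\alpha\in(0,\alpha_0]$ and Lebesgue-almost every $\theta_0$, the iterates \eqref{eq:nonlinear} satisfy $\PP(\theta_n\to\theta^\star)=0$.
\end{theorem}

\section{Optimality of the Derived Bounds and Assumptions}\label{sec:opt}

Example~\ref{ex:scalar} shows that the order $\alpha^2$ in \eqref{eq:main} is optimal for $\nu=1$. It also shows that the threshold in Theorem~\ref{th:diverge} can be as small as a multiple of $|a_1|/C_A^2$. For $\nu\ge2$, the exponent in \eqref{eq:main} agrees with the known scaling for nilpotent diffusions \cite{pw}, but we do not prove that it is optimal for LSA.

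The upper bounds extend to sub-Gaussian matrices \cite[Proposition~3]{durmus}. The lower bounds do not, by an example of Kifer \cite{kifer}.

\begin{example}\label{ex:kifer}
Fix $\alpha<1/2$. Let $\I-\alpha\A_n$ be the rotation of $\R^2$ by $\pi/2$ with probability $p$, and $\operatorname{diag}(1+\alpha,1-2\alpha)$ otherwise. As $p\downarrow0$, the mean $\bA$ tends to $\operatorname{diag}(-1,2)$ and the sub-Gaussian norm of $\|\A_1-\bA\|$ tends to $0$. However, the product permutes the two axes, and each axis spends half of the time in each position. So for every $p\in(0,1)$,
\[
\lambda_1(\alpha)=\tfrac12(1-p)\log\{(1+\alpha)(1-2\alpha)\}<0 .
\]
\end{example}

Nor can independence be replaced by a lower bound on a spectral gap.

\begin{example}
Fix $\alpha<1/2$ and let $k=\lceil\pi/(2\alpha)\rceil$. Run the lazy nearest-neighbor Metropolis chain on $\mathbb Z/k\mathbb Z$ with invariant law proportional to $2^{-\operatorname{dist}(i,0)}$. By Cheeger's inequality, its spectral gap is bounded below by an absolute constant. Let $\I-\alpha\A_n$ be the rotation by $\pm\pi/(2k)$ when the chain moves by $\pm1$. Let it be $\operatorname{diag}(1+\alpha,1-2\alpha)$ when the chain holds at $0$, and $\I$ when it holds elsewhere.

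Then $\|\A_n\|\le2$. By reversibility, the stationary mean is $c\operatorname{diag}(-1,2)+O(\alpha)\I$, where $c\ge1/6$ is the frequency of holds at $0$. Between two visits to $0$, the rotations multiply to the identity or to a quarter turn. As in Example~\ref{ex:kifer}, $\lambda_1(\alpha)=\frac c2\log\{(1+\alpha)(1-2\alpha)\}<0$.
\end{example}

We do not know whether the factor $d$ in \eqref{eq:threshold} is necessary. It comes from the factor $18R$ lost at each step of the induction in Proposition~\ref{prop:trap}.

\section{Conclusion}

For bounded i.i.d.\ noise and small fixed stepsizes, the almost sure growth rates of LSA are those of its mean dynamics to first order, uniformly in the noise law. The same principle rules out convergence of nonlinear algorithms to hyperbolic unstable equilibria. Both facts follow from a bound on the mean duration of traps that holds for general i.i.d.\ matrix products. Three questions remain open: the best dependence on the dimension, uniformly ergodic noise with mixing time much smaller than $1/\alpha$, and degenerate saddle points.

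\appendix

\section{Proofs of Section~\ref{sec:setting}}\label{app:setting}

\subsection*{Proof of Proposition~\ref{prop:norm}}
In a real Jordan basis, $\bA=D+\Omega+J$. Here $D$ is diagonal with entries $a_j$ and commutes with $\bA$, the matrix $\Omega$ is skew-symmetric, and $J$ shifts each Jordan chain. Multiply the $i$-th vector, or pair of vectors, of each chain by $\varepsilon^{i-1}$, and let $Q$ make the new basis orthonormal. The matrices of $D$ and $\Omega$ are unchanged, while $\|J\|_Q\le\varepsilon$. The scaling factors lie in $[\varepsilon^{\nu-1},1]$, which bounds $\kappa_Q$. \qed

\section{Technical and supporting results for Section~\ref{sec:products}}\label{app:products}

\subsection{Proof of Lemma~\ref{lem:drift}}
When $|r_n|\le h$, the increment $r_{n+1}-r_n$ lies in $[-2L,2L]$ and has conditional mean at least $g$.

(a) It remains to treat $r(x)>h$. Such an $x$ is a convex combination of two vectors that have the same component $x^+$ and satisfy $r=h$. By B\ref{B1}(iii), $|(\Y_1x)^-|\le e^{L-h}|x^+|$. By B\ref{B1}(ii), $|(\Y_1x)^+|\ge e^{-L}|x^+|$.

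(b) Optional stopping gives $g\E[\zeta]\le2h+2L\le3h$. Let $\kappa=g/(2L^2)=4K/h$. By Hoeffding's lemma, the conditional mean of $e^{-\kappa(r_{n+1}-r_n)}$ is at most $e^{-\kappa g+2\kappa^2L^2}=1$. So $e^{-\kappa r_{n\wedge\zeta}}$ is a supermartingale, and the second bound follows.

(c) Call $n$ \emph{active} if $n<\tau(W)$ and $r(W_n)\ge-h/2$. At the first active time, start a trial: pick a vector of $W_n$ with $r\ge-h/2$, and follow it until its $r$ leaves $[-h,h)$. Start the next trial at the first active time that is not earlier than this exit. The trials cover all active times. By (b), each trial has conditional mean length at most $3h/g$. With conditional probability at least $1-e^{-2K}\ge1/2$ it ends with $r\ge h$, and then no later time is active. The expected number of trials is thus at most $2$. \qed

\subsection{Proof of Corollary~\ref{cor:aev}}
The following classical facts are used only here and for Theorem~\ref{th:nonlinear}.

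\begin{lemma}[\cite{fk,hennion}]\label{lem:fk}
Let $(\Y_n)$ be i.i.d., with $\|\Y_1\|$ and $\|\Y_1^{-1}\|$ bounded.
\begin{enumerate}
\item[(a)] If $E$ is an invariant subspace, the Lyapunov exponents are those on $E$ together with those on $\R^d/E$.
\item[(b)] If the top exponent on every nonzero invariant subspace is at least $\lambda$, then
\[
\liminf_{n\to\infty}\ \min_{\|x\|=1}n^{-1}\E[\log\|\Y_n\cdots\Y_1x\|]\ge\lambda .
\]
\end{enumerate}
\end{lemma}

Part (b) is the uniform version of the Furstenberg--Kifer theorem. That theorem says that the mean growth under any ergodic stationary law of the direction is the top exponent on some invariant subspace. One applies it to limits of Ces\`aro averages started from minimizing vectors.

By taking exterior powers, it suffices to prove the corollary for the top exponent. This exponent is an infimum of continuous functionals, so it is upper semicontinuous. We prove lower semicontinuity.

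Let $\lambda$ be the top exponent of $\mu$, and let $E_-$ be the largest invariant subspace on which the top exponent is less than $\lambda$, possibly $\{0\}$. Put $E_+=E_-^\perp$. By Lemma~\ref{lem:fk}(a), every nonzero invariant subspace of $\R^d/E_-$ has top exponent $\lambda$. Let $\eta>0$ be small, let $P_\pm$ be the diagonal blocks of a product of $\ell$ factors, and put $\beta=\ell(\lambda-\eta)$. By Lemma~\ref{lem:fk}(b), we can fix $\ell\ge1/\eta$ such that, under $\mu$,
\[
\E[\log\|P_+v\|]\ge\beta+1\ \text{ for all unit }v\in E_+,\qquad \E[\log\|P_-\|]\le\beta-2 .
\]
Fix a large $h$. For large $i$, these inequalities hold under $\mu_i$ up to an error $1/2$, by weak convergence. By convergence of the supports, the block from $E_-$ to $E_+$ also has norm at most $e^{-4h}$ almost surely.

Multiply the norm of $E_+$ by $e^{2h}$. Both off-diagonal blocks now have norm $O(e^{-2h})$, so they change $\Delta^\pm$ by $O(e^{-h})$ on the corresponding cones. Hence the $\ell$-fold products under $\mu_i$ satisfy B\ref{B1} with $g=1$ and with $L$ independent of $h$ and $i$. For $h$ large enough, Theorem~\ref{th:cone} shows that the top exponent of $\mu_i$ is at least $(\beta-1)/\ell\ge\lambda-2\eta$. \qed

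\section{Proofs of Section~\ref{sec:lsa}}\label{app:lsa}

\subsection{Proof of Theorem~\ref{th:finite}}
For later use, we prove the theorem for any matrix $\bA$ satisfying the conditions of A\ref{A2}, any $b\ge\gamma$, and any i.i.d.\ sequence with
\begin{equation}\label{eq:weak}
\|\A_1\|_Q\le b\ \text{ almost surely},\qquad\|\E[\A_1]-\bA\|_Q\le\alpha b^2 .
\end{equation}
Give $E_\pm$ the norm $\|\cdot\|_Q$ and take $h=1$. By \eqref{eq:threshold}, $\alpha b\le\gamma/(32b)\le1/32$.

Let $r(x)\ge-1$ and $|x^+|=1$, so that $\|x\|_Q\le(1+e^2)^{1/2}\le3$. Put $z=(\A_1x)^+$. Then $|z|\le3b$ and $\E[\langle x^+,z\rangle_Q]\le a+3\alpha b^2$. We have $|x^+-\alpha z|=|1-\omega|$ for a complex number $\omega$ with $|\omega|=\alpha|z|\le1/10$ and $\operatorname{Re}\omega=\alpha\langle x^+,z\rangle_Q$. Therefore
\[
|\Delta^+(x)+\alpha\langle x^+,z\rangle_Q|\le\frac{|\omega|^2}{2(1-|\omega|)}\le5\alpha^2b^2 .
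\]
This gives $|\Delta^+(x)|\le4\alpha b$ and $\E[\Delta^+(x)]\ge-\alpha a-8\alpha^2b^2$. In the same way, $r(x)\le1$ implies $|\Delta^-(x)|\le4\alpha b$ and $\E[\Delta^-(x)]\le-\alpha(a+\gamma)+8\alpha^2b^2$. Also $|\Y_1x-x|\le\sqrt2\alpha b|x|$ for all $x$. So B\ref{B1} holds with
\[
\beta=-\alpha a-8\alpha^2b^2,\quad g=\frac{\alpha\gamma}2,\quad L=4\alpha b,\quad\text{whence}\quad R=\frac{8b}\gamma,\quad K=\frac{\gamma}{256\alpha b^2}.
\]
Condition \eqref{eq:threshold} reads $K\ge8d\log(18R)$. In particular $K\ge8\log144$, so
\[
ge^{-K/4}=128\alpha^2b^2Ke^{-K/4}\le\alpha^2b^2 .
\]
Both claims follow from Theorem~\ref{th:cone}, because $\delta\ge e^{-K/4}$, $\|\Gamma_nx\|_Q\ge|\Gamma_nx|$, and $|x|=\|x\|_Q$ on $E_+$. \qed

\subsection{Proof of Corollary~\ref{cor:normal}}
Take $Q=\I$ and $b=C_A$. We have $\E[\|(\I-\alpha\A_1)x\|^2]\le(1-2\alpha a_1+\alpha^2b^2)\|x\|^2$. Iterating and using Jensen's inequality gives the upper bound.

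Let $\gamma=2048\,d\,\alpha b^2\log(1/(\alpha b))$, so that the claimed lower bound is $-4d\alpha\gamma$. If $\gamma>b$, it follows from $\lambda_1(\alpha)\ge\log(1-\alpha b)\ge-2\alpha b$ and $a_1\ge-b$. Otherwise \eqref{eq:threshold} holds, since $144b/\gamma\le1/(\alpha b)$. Let $k$ be the first index with $a_{k+1}-a_k\ge\gamma$, or $k=d$ if there is none. Then A\ref{A2} holds with $a=a_k\le a_1+(d-1)\gamma$. Theorem~\ref{th:finite} and $9\alpha b^2\le\gamma$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{th:spectrum}}
All constants here depend only on $\bA$ and $C_A$. Apply Proposition~\ref{prop:norm} with $\varepsilon=\alpha^{1/(2\nu-1)}$. Then $b=\sqrt{\kappa_Q}\,C_A$ satisfies $\alpha b^2\le C\varepsilon$, and $\alpha b\le1/2$ for small $\alpha$.

Fix $k\le d$ and give $\wedge^k\R^d$ the inner product induced by $Q$. For a matrix $B$, let $B^{[k]}$ be the derivative of $\wedge^k(\I+tB)$ at $t=0$. Define $\A_n'$ by $\wedge^k(\I-\alpha\A_n)=\I-\alpha\A_n'$. Expanding in powers of $\alpha$ shows that, with $b'=2^kb$,
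\[
\|\A_1'\|_Q\le b',\qquad\|\E[\A_1']-\bA^{[k]}\|_Q\le\alpha b'^2 .
\]
This is \eqref{eq:weak}. The top exponent of the product of the $\I-\alpha\A_n'$ is $\lambda_1(\alpha)+\dots+\lambda_k(\alpha)$.

The operator $D^{[k]}$ is self-adjoint, commutes with $\bA^{[k]}$, and lies within $k\varepsilon$ of the self-adjoint part of $\bA^{[k]}$. Its least eigenvalue is $\sigma_k=a_1+\dots+a_k$. Let $E_+$ be the corresponding eigenspace and $E_-$ its orthogonal complement. The other eigenvalues are at least $\sigma_k+\gamma_0$, where $\gamma_0$ is the least positive difference between two of the $a_j$, or $1$ if there is none.

For small $\alpha$, the inequalities of A\ref{A2} thus hold for $\bA^{[k]}$ with $a=\sigma_k+k\varepsilon$ and $\gamma=C_A\wedge(\gamma_0/2)$. Condition \eqref{eq:threshold} also holds, with $b'$ and $\binom dk$ in place of $b$ and $d$, because $\varepsilon\log(1/\varepsilon)\to0$. Theorem~\ref{th:finite} gives
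\[
\lambda_1(\alpha)+\dots+\lambda_k(\alpha)\ge-\alpha(\sigma_k+k\varepsilon)-9\alpha^2b'^2\ge-\alpha\sigma_k-C\alpha\varepsilon .
\]
Conversely, $\E[\|(\I-\alpha\A_1')\xi\|_Q^2]\le\{1-2\alpha(\sigma_k-k\varepsilon)+3\alpha^2b'^2\}\|\xi\|_Q^2$ for all $\xi$. So the same sum is at most $-\alpha\sigma_k+C\alpha\varepsilon$. Taking differences in $k$ proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:nonlinear}}
Assume $\theta^\star=0$ and $\alpha C_A\le1/2$, so that each update is a diffeomorphism. Convergence to $0$ forces $F(0,Z_n)\to0$. This event has probability zero unless $F(0,Z_1)=0$ almost surely, which we now assume. Let $\A_n=\nabla_\theta F(0,Z_n)$. By Theorem~\ref{th:spectrum}, for small $\alpha$ we have $\lambda_1(\alpha)>0$ and no $\lambda_j(\alpha)$ vanishes.

We use the stable manifold theorem \cite[Sections 5 and 6]{ruelle}. For these i.i.d.\ diffeomorphisms fixing $0$, it states that almost surely the set
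\[
\{\theta_0:\ \limsup_n n^{-1}\log\|\theta_n\|<0\}
\]
is a countable union of $C^1$ submanifolds whose dimension is at most the number of negative exponents. This set is therefore Lebesgue-null. By Fubini's theorem, it suffices to fix $\theta_0\ne0$ and to show that convergence to $0$, if it occurs, is almost surely exponentially fast.

\emph{Step 1: drift inequalities.} Let $E$ be the largest invariant subspace on which the top exponent of $\Gamma_n$ is negative. By Lemma~\ref{lem:fk}(a), the top exponent on each nonzero invariant subspace of $\R^d/E$ is one of the positive $\lambda_j(\alpha)$. By Lemma~\ref{lem:fk}(b), there is $\ell$ such that
\[
\E\Big[\log\frac{\operatorname{dist}(\Gamma_\ell x,E)}{\operatorname{dist}(x,E)}\Big]\ge2\ \text{ for }x\notin E,\qquad\E[\log\|\Gamma_\ell|_E\|]\le-2 .
\]
Put $u_n=\|\theta_{n\ell}\|$, $v_n=\operatorname{dist}(\theta_{n\ell},E)$ and $\rho_n=u_n^2/v_n$. Over $\ell$ steps the linearization error is $O(u_n^2)$. Hence there is $\varepsilon>0$ such that, whenever $u_n\le\varepsilon$:
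\begin{enumerate}
\item[(I)] if $\rho_n\le\varepsilon$, then $\log(v_{n+1}/v_n)$ is bounded and has conditional mean at least $1$;
\item[(II)] if $v_n\le\varepsilon u_n$, then $\log(u_{n+1}/u_n)$ is bounded and has conditional mean at most $-1$.
\end{enumerate}
Write $\E_n$ for conditional expectation at time $n\ell$. Hoeffding's lemma gives $p>0$ and $c<1$ such that
\[
\E_n[v_{n+1}^{-p}]\le c\,v_n^{-p}\ \text{ in case (I)},\qquad
\E_n[u_{n+1}^p]\le c\,u_n^p\ \text{ in case (II)},
\]
and $\E_n[\rho_{n+1}^p]\le\rho_n^p$ when both cases apply. If only (I) applies, then $\rho_{n+1}\le C\rho_n\le Cv_n/\varepsilon^2$. So throughout case (I),
\begin{equation}\label{eq:rho}
\E_n[\rho_{n+1}^p]\le\rho_n^p+C'v_n^p .
\end{equation}

\emph{Step 2: escape.} Let $\eta<\varepsilon$, and start from a point with $u_0\le\eta$ and $\rho_0\le\eta$. Let $\sigma$ be the first $n$ with $u_n>\eta$ or $\rho_n>\varepsilon$. If $n<\sigma$ and $v_n\in(t,2t]$, the event $\{n+j<\sigma,\ v_{n+j}\le2t\}$ has conditional probability at most $2^pc^j$. So the expected number of visits of $v$ to $(t,2t]$ before $\sigma$ is bounded uniformly in $t$. Since $v_n\le\eta$ before $\sigma$, summing over dyadic intervals gives $\E[\sum_{n<\sigma}v_n^p]\le C\eta^p$. Also $\sigma$ is finite, since $\PP(\sigma>n)\le c^n(\eta/v_0)^p$.

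By \eqref{eq:rho}, $\PP(\rho_\sigma>\varepsilon)\le C''\eta^p$. Fix $\eta$ so that this is at most $1/2$. Then $u_n$ exceeds $\eta$ at some time with probability at least $1/2$.

\emph{Step 3: conclusion.} Let $B_k=\{u_n\le\eta\text{ for all }n\ge k\}$. By L\'evy's zero--one law, $\E_n[\one_{B_k}]\to1$ almost surely on $B_k$. By Step~2, this forces $\rho_n>\eta$ for all large $n$. So, almost surely on $\{\theta_n\to0\}$, we have $v_n<u_n^2/\eta\le\varepsilon u_n$ for all large $n$, and case (II) applies from some time on.

For each $k$, the process $(c^{-n}u_n^p)_{n\ge k}$, stopped when case (II) first fails, is a nonnegative supermartingale. It is therefore almost surely bounded. Hence $u_n$ decays exponentially on $\{\theta_n\to0\}$, and so does $\|\theta_n\|$. \qed

\end{document}
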